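# A signed Back Door Theorem for Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Back Door Theorem; Causal manipulation; Chain Event Graph; Computational complexity; Covariate adjustment; Event tree

## Abstract

The Back Door Theorems for Chain Event Graphs (CEGs) identify a causal effect by averaging over a single partition. We show that more effects can be identified when the strata are allowed to overlap, to carry weights and to be subtracted. For square-free CEGs, with covariates recorded before a manipulation that forces edges, we give a condition on the colouring under which such a signed formula exists. The condition is also necessary for single-step manipulations, which act at one cut, on stages not used before that cut. For single-step manipulations of stratified CEGs it can be decided in time polynomial in the size of the event tree. In the same setting, deciding whether an ordinary Back Door partition exists is NP-complete, even with five levels. A small example has a signed formula but no Back Door partition, deterministic or randomised.

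## 1. Introduction

A basic task of causal analysis is to predict the effect of a manipulation from incomplete observations of the unmanipulated, or *idle*, system. The usual device is adjustment for covariates. For Bayesian Networks (BNs) this is justified by Pearl's Back Door Theorem [11], which has since been extended to complete criteria [12,14] and efficient search algorithms [19].

Less is known when independence holds only in particular contexts. Tikka, Hyttinen and Karvanen [18] give a sound calculus and show that deciding non-identifiability is NP-hard. Algorithms for observed contexts are given in [1,10]. The Chain Event Graph (CEG) of Smith and Anderson [15] represents such structure directly, whether or not the contexts are observed.

Thwaites, Smith and Riccomagno [17, Theorem 1] proved a Back Door Theorem for CEGs. They give topological conditions on a manipulation forcing an event $W$, and on a variable $Z$ determined before it, under which

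$$\hat\pi(Y=y)=\sum_z \pi(Z=z)\,\pi(Y=y\mid W,Z=z). \tag{1.1}$$

Here $\pi$ and $\hat\pi$ are the idle and manipulated distributions. Thwaites [16] gave more flexible conditions, and Yu and Smith [20] adapted these to stochastic manipulations. The authors of [17] also conjectured that the search for a suitable $Z$ could be automated. This search is a different problem from verifying a given formula, which is studied for BNs in [6].

We show here that formula (1.1) is itself too restrictive. There are CEGs in which no function $Z$ of the recorded covariates satisfies (1.1), although the effect is obtained by adding and subtracting terms of the same kind. No weakening of the conditions on $Z$ can reach these effects.

We therefore consider all linear combinations of weighted adjustment terms. Theorem 1 gives a graphical condition for such a formula to exist in a square-free CEG, that is, one in which no path visits a stage twice. On these CEGs the condition is strictly weaker than that of [17]. For single-step manipulations (Definition 3) it is necessary as well as sufficient. The larger class of formulae is also easier to search. For single-step manipulations of stratified CEGs, existence is decidable in time polynomial in the size of the event tree (Theorem 2), while the corresponding question for (1.1) is NP-complete (Theorem 3).

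Several ingredients are borrowed. We use the functional representation of causal models [11], ignorability [13], and weighted target populations [9]. The polynomials of staged trees are studied in [8]. Solving binomial equations one support at a time is a standard idea [5]. That inclusion–exclusion can succeed where a disjoint decomposition fails is familiar from probabilistic databases [3].

Section 2 recalls the CEG and introduces an example. Section 3 describes manipulations and observations. Section 4 defines signed formulae and shows what they add. Section 5 contains the signed Back Door Theorem, and Section 6 treats the search problem. Proofs are collected in Appendix A.

## 2. Chain Event Graphs

### 2.1. Definition

Let $T$ be a finite rooted tree. Its non-leaf vertices are called *situations*. We suppress situations with only one outgoing edge. The situations are partitioned into *stages*. Each stage $u$ has a set $\mathbb X(u)$ of *colours*, which label the edges leaving each situation of $u$ bijectively. It also has a strictly positive probability vector on $\mathbb X(u)$. The probability of a path is the product of the probabilities of its edges.

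The CEG $C$ is obtained by merging situations with identical coloured subtrees, and merging all leaves [2,15]. The paths of $C$ correspond to those of $T$, and we work with the latter. An identity holds *throughout the model* if it holds for every choice of the probability vectors, which vary independently from stage to stage.

**Definition 1.**

1. $C$ is *square-free* if no path contains two situations of the same stage.
2. $C$ has *$k$ levels* if each stage has a level in $\{1,\dots,k\}$ and the levels increase strictly along every path.
3. A CEG with $k$ levels is *stratified* if every root-to-leaf path visits every level.

A CEG with levels is square-free. A discrete BN, with or without context-specific equalities in its conditional probability tables, gives a stratified CEG with one level for each variable. **All CEGs below are square-free.**

### 2.2. Independent draws

A *draw* is a point $\omega$ of $\prod_u\mathbb X(u)$. Let its coordinates be independent, each with the distribution of its stage. Starting at the root and following colour $\omega_u$ at each situation of stage $u$ gives a path $\lambda(\omega)$. As $C$ is square-free, this path has distribution $\pi$. For a set $I$ of stages we write $\omega_I$ for the corresponding coordinates.

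Omit one colour from each stage, and treat the probabilities of the remaining colours as variables. These range over an open set, and the expectation $E[\varphi]$ of any function of the draw is a polynomial in them.

**Lemma 1.** *The map $\varphi\mapsto E[\varphi]$ is a linear bijection onto the real polynomials of degree at most one in the variables of each stage. The polynomial $E[\varphi]$ involves stage $u$ exactly when $\varphi$ depends on $\omega_u$. If $E[\varphi]=PQ\neq0$ for polynomials $P,Q$, then $P=E[p]$, $Q=E[q]$ and $\varphi=pq$, where $p$ and $q$ depend on disjoint sets of stages.*

**Proof.** See Appendix A. □

### 2.3. An example

**Example 2.1.** A patient has two independent conditions, with grades $U_1,U_2\in\{1,2,3\}$. Ordinarily the chance of receiving a treatment depends only on $U_1$, and the chance of recovery after treatment depends only on $U_2$. Patients whose grades differ by two are referred to a specialist unit, which has its own treatment probability and its own recovery probability. Untreated patients have a separate recovery probability.

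This is a stratified CEG with four levels. The first two levels have one stage each. The third has a stage for each value of $U_1$ and one for the specialist unit. The fourth has a stage for each value of $U_2$, one for the specialist unit and one for untreated patients.

The records show treatment, recovery and the two grades, but not which grade belongs to which condition. The recorded covariate is therefore an unordered pair: $11$, $12$, $13$, $22$, $23$ or $33$. We want the recovery rate if every patient were treated.

## 3. Manipulating and observing the Chain Event Graph

**Definition 2.** A *forcing manipulation* selects some situations, called *forced*, and one outgoing edge at each. These edges receive probability one, and the distributions at all other situations are unchanged. We write $W$ for the event that a path takes the selected edge at every forced situation it meets, and also for the indicator of this event.

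The amenable manipulations of [17] are of this kind. Their selected edges are the defining edges, and $W$ is the event of passing through the target set of positions.

Fix a set $K$ of vertices which meets each root-to-leaf path exactly once, with no forced situation strictly before it. A *history* is a path from the root to $K$. The *observation* $O$ is an arbitrary function of the history. Its set of values is $\mathcal O$, and $N=|\mathcal O|$. The effect variable $Y$ is an arbitrary function of the root-to-leaf path. The analyst knows the idle distribution of $(O,W,Y)$.

**Definition 3.** The manipulation is *single-step* if all forced situations lie in $K$, and no situation strictly before $K$ shares a stage with a forced situation.

Setting one variable of a stratified CEG to a constant, or to a function of earlier variables, is single-step when $K$ is the level of that variable. This remains true if only some units are manipulated.

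A draw also determines a manipulated path $\hat\lambda(\omega)$, which takes the selected edges at forced situations and follows $\omega$ elsewhere. It has distribution $\hat\pi$. The paths $\lambda(\omega)$ and $\hat\lambda(\omega)$ have the same history, and they coincide exactly when $\lambda(\omega)\in W$. We regard $O$ and $W$ as functions of the draw through $\lambda(\omega)$, and put

$$\hat Y(\omega)=Y(\hat\lambda(\omega)),\qquad Y_y=\mathbf 1\{\hat Y=y\}.$$

Then $WY_y$ is the indicator of the observable idle event $\{W,\,Y=y\}$.

Our examples all have the following form, which we call a *labelled model*. Each history $h$ ends at a binary treatment situation in a stage $a(h)$, where treatment is forced. Treatment leads to a binary outcome situation in a stage $b(h)$. Non-treatment leads to a binary outcome situation in one further stage. The variable $Y$ is the outcome. The treatment stages, the outcome stages and the *covariate stages* used within histories are three disjoint sets, so the manipulation is single-step.

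We call $(a(h),b(h))$ the *label* of $h$. An observation is *isolated* if all its histories have one label, and neither stage of that label is used by any other history. In Example 2.1 the observation $13$ is isolated.

## 4. Identifying effects by weighted adjustment

A *weight* is a function $c:\mathcal O\to[0,\infty)$ which is not identically zero. Functions on $\mathcal O$ are also regarded as functions of the draw. For a weight $c$ and any $t:\mathcal O\to\mathbb R$, let

$$A_y(c)=\frac{E[c]\,E[cWY_y]}{E[cW]},\qquad \psi_y(t)=E[tY_y]=\sum_o t(o)\,\hat\pi(O=o,Y=y).$$

Every history extends to a path in $W$, so $E[cW]>0$. The quantity $A_y(c)$ is computable from the distribution of $(O,W,Y)$. For an indicator it is the familiar term

$$A_y(\mathbf 1_S)=\pi(O\in S)\,\pi(Y=y\mid W,O\in S).$$

The target $t=1$ gives the overall effect $\hat\pi(Y=y)$. Taking $t=\mathbf 1_S$ and dividing by $\pi(O\in S)$ gives the effect in a subpopulation.

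**Definition 4.** A *signed Back Door formula* for $t$ is an identity

$$\psi_y(t)=\sum_{j=1}^m\kappa_jA_y(c_j) \tag{4.1}$$

which holds for every $y$ throughout the model, with fixed weights $c_j$ and fixed real coefficients $\kappa_j$. A *Back Door partition* is a function $Z$ of $O$ for which (1.1) holds for every $y$ throughout the model.

A Back Door partition gives (4.1) with $t=1$ and all coefficients equal to one. So does a valid randomised $Z$, whose weights are $c_z(o)=\Pr(Z=z\mid O=o)$.

**Definition 5.** A *split* is a division of the stages into two sets $(I,J)$, either of which may be empty. A weight $c$ is *balanced for* $(I,J)$ if

1. $c=\alpha(\omega_I)\gamma(\omega_J)$ for non-negative functions $\alpha,\gamma$;
2. on the draws with $c>0$, $W$ is a function of $\omega_I$ and $\hat Y$ is a function of $\omega_J$.

It is *balanced* if it is balanced for some split.

This plays the role that the separation of refining edges from defining and passive edges plays in [17].

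**Lemma 2.** *For any forcing manipulation, a weight $c$ is balanced if and only if $A_y(c)=\psi_y(c)$ for every $y$ throughout the model.*

**Proof.** See Appendix A. □

Since $\psi_y$ is linear, every linear combination of balanced weights has a signed Back Door formula. The converse is less obvious, because biased terms in (4.1) might cancel one another. The next lemma shows that, for single-step manipulations, such cancellation identifies nothing further.

**Lemma 3.** *Suppose that the manipulation is single-step and that (4.1) holds. Then $t=\sum_j\kappa_jc_j$, and $t$ is a linear combination of balanced weights. If every $\kappa_j$ is positive, then every $c_j$ is balanced.*

**Proof.** See Appendix A. □

In labelled models balance can be checked on the covariates alone.

**Lemma 4.** *In a labelled model, $c$ is balanced if and only if the covariate stages can be divided into two sets such that $c$ is a product across them and, where $c>0$, the stage $a$ depends only on the first set and $b$ only on the second. In particular:*

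1. *the indicator of an observation with a constant label is balanced;*
2. *a balanced weight which is positive at an isolated observation vanishes elsewhere.*

**Proof.** See Appendix A. □

**Example 4.1.** In Example 2.1 let $L=\{11,12,22\}$ and $H=\{22,23,33\}$. These are the product events $\{1,2\}^2$ and $\{2,3\}^2$. By Lemma 4 their indicators are balanced, as are those of $22$ and $13$. Since $1=\mathbf 1_L+\mathbf 1_H-\mathbf 1_{22}+\mathbf 1_{13}$,

$$\hat\pi(Y=y)=A_y(\mathbf 1_L)+A_y(\mathbf 1_H)-A_y(\mathbf 1_{22})+A_y(\mathbf 1_{13}). \tag{4.2}$$

A negative coefficient is unavoidable. Let $c$ be balanced with $c(12)>0$. Then $c(13)=0$, because $13$ is isolated. Both $a$ and $b$ vary on the support, so the split separates the two grades, and $c=\alpha(U_1)\gamma(U_2)$ with $\alpha(1),\gamma(1)>0$. From $c(13)=0$ we get $\alpha(3)=\gamma(3)=0$, and so $c(23)=0$. Also $c(12)^2=c(11)c(22)$, which gives $2c(12)\le c(11)+c(22)$.

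The case $c(23)>0$ is symmetric. Hence every balanced weight satisfies

$$2c(12)+2c(23)\le c(11)+c(22)+c(33).$$

The constant $1$ does not, so it is not a positive combination of balanced weights. By Lemma 3 there is no Back Door partition, deterministic or randomised.

Nor does it help to let a partition $Z$ depend on treatment and outcome as well as on $O$, if its distribution is to be unchanged by the manipulation throughout the model. Lemma 1 then gives $Z(\lambda(\omega))=Z(\hat\lambda(\omega))$ for every draw. Treated and untreated outcomes use different stages, so this makes $Z$ a function of $O$.

**Example 4.2.** Take independent $U_1,U_2\in\{0,1,2\}$, with $a=U_1$, $b=U_2$ and $O=U_1+U_2$. Conditioning on $O$ introduces M-bias [4]. By Lemma 4 the only balanced indicators are those of $\{0\}$, $\{4\}$ and $\mathcal O$. However, $x^O=x^{U_1}x^{U_2}$ is balanced for every $x>0$. Therefore

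$$A_y(x^O)=\sum_{o=0}^4\hat\pi(O=o,Y=y)\,x^o .$$

Evaluating this at five values of $x$ identifies the effect in every stratum of $O$.

## 5. A signed Back Door Theorem for Chain Event Graphs

There are usually infinitely many balanced weights. We now describe their span by finitely many sets, which are found from the colouring.

Two paths *agree on* a set of stages if, whenever both leave a stage in that set, they leave it by edges of the same colour.

**Definition 6.** Fix a split $(I,J)$.

1. A *square* $(o_1,o_2;o_3,o_4)$ consists of the observations of histories $h_1,h_2,h_3,h_4$ such that the pairs $(h_1,h_3)$ and $(h_2,h_4)$ agree on $I$, and the pairs $(h_1,h_4)$ and $(h_2,h_3)$ agree on $J$.
2. A *conflict* consists of the observations, possibly equal, of two root-to-leaf paths such that either
   - (a) the paths agree on $I$ and exactly one lies in $W$; or
   - (b) both lie in $W$, they agree on $J$ when edges leaving forced situations are disregarded, and they have different values of $Y$.

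**Definition 7.** Fix a split, and let $F\subseteq\mathcal O$.

1. $F$ is *closed* if, for every square, $o_1,o_2\in F$ implies $o_3,o_4\in F$. The smallest closed set containing $o$ is its *closure* $\operatorname{cl}(o)$.
2. $F$ is *clean* if it contains no conflict.
3. A function $s:F\to\mathbb R$ is *additive* if $s(o_1)+s(o_2)=s(o_3)+s(o_4)$ for every square in $F$.
4. Among observations with a clean closure, call $o$ and $o'$ equivalent if they have the same closure and every additive function on it has $s(o)=s(o')$. The equivalence classes are the *blocks* of the split.

A *block of $C$* is a block of some split.

Blocks of different splits may overlap, and the indicator of a block need not be balanced. The effect on a block can nevertheless be calculated.

Let $B$ be a block whose members have closure $F$. Choose an integer-valued additive function $s$ on $F$ which separates every pair that any additive function separates. Let $\sigma$ be its value on $B$. Let $\mathcal B$ be the set of blocks of the same split whose closure is a proper subset of $F$ and on which $s=\sigma$.

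**Lemma 5.** *For any forcing manipulation and any split, the weights balanced for that split span the same space as the indicators of its blocks. A function $s$ as above exists. Moreover $A_y(\mathbf 1_Fx^s)$ is a Laurent polynomial in $x>0$, and*

$$\psi_y(\mathbf 1_B)=[x^\sigma]\,A_y(\mathbf 1_Fx^s)-\sum_{B'\in\mathcal B}\psi_y(\mathbf 1_{B'}), \tag{5.1}$$

*where $[x^\sigma]$ extracts the coefficient of $x^\sigma$.*

**Proof.** See Appendix A. □

**Theorem 1.** *Let $C$ be a square-free CEG with a forcing manipulation, let $O$ be a function of the history, and let $t:\mathcal O\to\mathbb R$.*

1. *Suppose that there are real numbers $\beta_B$, indexed by the blocks of $C$, with*
$$\sum_{B\ni o}\beta_B=t(o)\qquad\text{for every }o\in\mathcal O. \tag{5.2}$$
*Then $\psi_y(t)$ is identified from the idle distribution of $(O,W,Y)$. It equals $\sum_B\beta_B\psi_y(\mathbf 1_B)$, with the terms given recursively by (5.1). There is a signed Back Door formula for $t$ with at most $N$ terms.*
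2. *If the manipulation is single-step, then $t$ has a signed Back Door formula only if (5.2) has a solution.*

**Proof.** See Appendix A. □

On square-free CEGs, part 1 covers every effect identified by [17, Theorem 1], including those with several forced edges on a path. Indeed, the proof in [17] shows that $\hat\pi(Z=z)=\pi(Z=z)$ and $\hat\pi(Y=y\mid Z=z)=\pi(Y=y\mid W,Z=z)$ for each $z$. By Lemma 2 the indicators of the strata are balanced. They sum to one, so by Lemma 5 the system (5.2) is soluble for $t=1$. Example 4.1 shows that the inclusion is strict.

**Example 5.1.** In Example 2.1, let $I$ contain the stage of $U_1$ and the treatment stages. The observations $11$, $22$ and $33$ are their own closures, while $\operatorname{cl}(12)=L$ and $\operatorname{cl}(23)=H$. These five closures are clean and distinct, so each of the five observations is a block. For the block $12$ we may take $s(11)=0$, $s(12)=1$ and $s(22)=2$.

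The closure of $13$ is not clean for this split, but $13$ becomes a block when the stage of $U_2$ is moved into $I$. Thus (5.2) is soluble for every $t$, and the effect is identified in every recorded subgroup.

## 6. Finding a Back Door formula

In this section the input is the coloured event tree, together with $K$, the manipulation, the values of $O$ and $Y$, and a rational target $t$. Although Theorem 1 refers to all splits, we show that it is enough to try those which keep each level together.

**Theorem 2.** *For a single-step manipulation of a CEG with $k$ given levels, the existence of a signed Back Door formula for $t$ can be decided in time $2^kn^{O(1)}$, where $n$ is the input size. For stratified CEGs this is polynomial in $n$. When a formula exists, the algorithm returns a solution of (5.2) using at most $N$ blocks. The effect can then be evaluated from the distribution of $(O,W,Y)$ in $n^{O(1)}$ arithmetic operations.*

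**Proof.** See Appendix A. □

Unless P = NP, there is no such algorithm for partitions, and the dependence on $k$ cannot be made polynomial.

**Theorem 3.** *Consider single-step manipulations of square-free CEGs, with $t=1$.*

1. *Deciding whether a Back Door partition exists is NP-complete. It is NP-hard even for stratified CEGs with five levels which are known to have a signed Back Door formula.*
2. *Deciding whether a signed Back Door formula exists is NP-complete. It is NP-hard for CEGs with levels, when the number of levels is unrestricted and paths may skip levels.*

**Proof.** See Appendix A. □

## 7. Discussion

A Back Door partition requires unconfounded strata which fit together without overlapping. Example 4.1 shows that they may fail to do so, and Theorem 3 shows that deciding whether they do is hard. Allowing subtraction replaces this packing problem by the linear system (5.2).

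The results have limits. Necessity is proved only for single-step manipulations of square-free CEGs, and it concerns formulae with fixed weights and coefficients. An effect for which (5.2) fails may still be identifiable by a Front Door argument [16], or by weights that depend on the observed distribution. We do not claim to subsume the general identification procedures of [1,10,18]. Running time is measured against the event tree, which can be much larger than the CEG. We have not studied the sampling variance of signed formulae.

Part 1 of Theorem 1 can also be used when stages repeat along a path. One first puts the first, second and later visits to each stage into separate stages. This gives a square-free model containing the original one, so any formula found for it remains valid.

## Appendix A. Proofs (and Lemma 6)

**Proof of Lemma 1.** For each stage choose either the constant $1$ or the indicator of a retained colour, and multiply these choices. The products form a basis for the functions of the draw. Their expectations are exactly the distinct monomials of degree at most one in each stage. A function does not depend on $\omega_u$ exactly when its expansion uses only the constant at $u$. This proves the first two statements.

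Degree in the variables of a stage is additive over non-zero products. So if $E[\varphi]=PQ\ne0$, then $P$ and $Q$ involve disjoint sets of stages and have degree at most one in each. Write $P=E[p]$ and $Q=E[q]$. Independence gives $E[pq]=PQ$, and hence $\varphi=pq$. □

**Proof of Lemma 2.** Let $c=\alpha\gamma$ be balanced for $(I,J)$. Reweight the distribution of the draw by $c/E[c]$. Then $\omega_I$ and $\omega_J$ remain independent, so $W$ and $\hat Y$ are independent under the new distribution. This says that

$$E[c]\,E[cWY_y]=E[cW]\,E[cY_y], \tag{A.1}$$

which is $A_y(c)=\psi_y(c)$.

Conversely, suppose that (A.1) holds for all $y$ throughout the model, and therefore as a polynomial identity. Write $E[cW]/E[c]=P'/P$ in lowest terms. By unique factorisation there are polynomials $G_y$, not all zero, with $E[cY_y]=PG_y$ and $E[cWY_y]=P'G_y$.

Let $I$ be the set of stages involved in $P$ or $P'$, and let $J$ be its complement. Lemma 1 gives functions $\alpha,\alpha'$ of $\omega_I$ and $\gamma_y$ of $\omega_J$ with

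$$cY_y=\alpha\gamma_y,\qquad cWY_y=\alpha'\gamma_y. \tag{A.2}$$

Put $\gamma=\sum_y\gamma_y$. Then $c=\alpha\gamma=|\alpha||\gamma|$. Where $c>0$ we have $W=\alpha'/\alpha$ and $Y_y=\gamma_y/\gamma$. So $c$ is balanced. □

**Proof of Lemma 3.** Summing (4.1) over $y$ gives $E[t]=\sum_j\kappa_jE[c_j]$. By Lemma 1, $t=\sum_j\kappa_jc_j$.

Let $M$ be the set of stages containing a forced situation. The history, and hence each $c_j$, does not depend on $\omega_M$. We use the following fact.

> (∗) If $W(\omega)=0$, then changing one coordinate in $M$ gives a draw $\omega^*$ with the same history, the same value of $\hat Y$, and $W(\omega^*)=1$.

To see this, note that the history of $\omega$ ends at a forced situation, say in stage $u$. Set $\omega_u$ to the selected colour. No later situation is forced, so $W$ becomes $1$. By square-freeness the manipulated path never consults $\omega_u$, so it is unchanged.

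*Step 1: factorising each term.* If $W=1$ wherever $c_j>0$, then $c_j$ is balanced with $I=\emptyset$, and $A_y(c_j)$ is a polynomial. Set these indices aside.

For any other $j$ we have $E[c_jW]=\sum_hc_j(h)\pi(h)e(h)$, where $e(h)$ is the idle probability of the selected edge at the end of $h$, or $1$ if there is none. This has total degree at most one in the variables of $M$. By (∗), $c_jW$ depends on $\omega_M$, so the degree is exactly one. Thus exactly one irreducible factor of $E[c_jW]$ involves $M$. By Lemma 1,

$$c_jW=p_jg_j,$$

where $E[p_j]$ is irreducible and involves $M$, the function $g_j$ does not depend on $\omega_M$, and $p_j,g_j$ depend on disjoint sets of stages. Since $c_jW\ge0$, we may scale so that $p_j,g_j\ge0$ and $\max p_j=1$.

Let $f_j$ be the maximum of $p_j$ over $\omega_M$. By (∗), the maximum of $c_jW$ over $\omega_M$ is $c_j$. Hence $c_j=f_jg_j$. Cancelling $E[g_j]$ gives

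$$A_y(c_j)=\frac{E[f_j]\,E[c_jWY_y]}{E[p_j]}.$$

*Step 2: grouping equal denominators.* Group together the indices with the same function $p_j=p$. They also have the same $f_j=f$. For one group, put

$$g=\sum\kappa_jg_j,\qquad d=\sum\kappa_jc_j.$$

Then $d$ is a function of $O$, with $d=fg$ and $dW=pg$. Let $I$ be the set of stages on which $p$ depends, and let $J$ be its complement. Then $f$ is a function of $\omega_I$, while $g$ and the $g_j$ in the group are functions of $\omega_J$. The group contributes

$$\frac{E[f]\,E[dWY_y]}{E[p]}$$

to (4.1).

The contributions of all groups sum to a polynomial, since $\psi_y(t)$ and the terms set aside are polynomials. The denominators are irreducible, and by our scaling no two are proportional. Clearing denominators shows that each denominator divides its own numerator. Now $E[f]$ is non-zero and does not involve $M$, so $E[p]$ cannot divide it. Therefore $E[p]$ divides $E[dWY_y]$. By Lemma 1 there is a function $k_y$ of $\omega_J$, possibly zero, with

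$$dWY_y=p\,k_y. \tag{A.3}$$

*Step 3: recovering balanced weights.* Where $d\ne0$ we have $W=p/f$, a function of $\omega_I$. Where $d\ne0$ and $W=1$, (A.3) gives $Y_y=k_y/g$.

Suppose instead that $d(\omega)\ne0$ and $W(\omega)=0$, and take $\omega^*$ from (∗). Then $g(\omega^*)=g(\omega)\ne0$, while $pg$ is zero at $\omega$ and non-zero at $\omega^*$. So $p$ depends on the changed coordinate, which therefore lies in $I$. Hence $\omega^*_J=\omega_J$, and

$$Y_y(\omega)=Y_y(\omega^*)=k_y(\omega_J)/g(\omega_J).$$

Thus $\hat Y$ is a function of $\omega_J$ on the whole of $\{d\neq0\}$.

The positive and negative parts of $d$ are functions of $O$, and they equal $fg^+$ and $fg^-$. Each is therefore zero or a weight balanced for $(I,J)$. Summing over the groups, and restoring the terms set aside, expresses $t$ as a linear combination of balanced weights.

If all $\kappa_j$ are positive, then $\{c_j>0\}\subseteq\{d\ne0\}$ for each $j$ in the group. Since $c_j=fg_j$, each $c_j$ is itself balanced. □

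**Proof of Lemma 4.** Code the treatment and outcome colours by $0$ and $1$, so that $W=\omega_{a(h)}$ and $\hat Y=\omega_{b(h)}$. Given a division of the covariate stages as stated, add the treatment stages to the first set and the outcome stages to the second. Then $c$ is balanced for the resulting split.

Conversely, let $c$ be balanced for $(I,J)$. Fixing the non-covariate coordinates shows that $c$ is a product across the induced division of the covariate stages. Suppose that two draws with $c>0$ have the same covariate coordinates in $I$ but treatment stages $a\ne a'$. Give them the same non-covariate coordinates, with $\omega_a=1$ and $\omega_{a'}=0$. They then have the same $\omega_I$ and different $W$, a contradiction. The argument for $b$ is the same.

For statement 1, put all covariate stages in the first set. For statement 2, note that if labels $(a,b)$ and $(a',b')$ occur where $c>0$, then the product structure makes $(a,b')$ occur too. If $(a,b)$ is the label of an isolated observation, this forces $b'=b$, so the second history belongs to the same observation. □

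**Proof of Lemma 5.** Write a draw as $(i,j)=(\omega_I,\omega_J)$. Four histories satisfy Definition 6(1) exactly when they are the histories of draws $(i,j)$, $(i',j')$, $(i,j')$ and $(i',j)$. This is because each of $i,i',j,j'$ is constrained by two of the histories, and agreement says that those constraints are compatible. In particular, if $(o_1,o_2;o_3,o_4)$ is a square then so is $(o_3,o_4;o_1,o_2)$.

In the same way, conflicts are exactly the observations of two draws with equal $\omega_I$ and different $W$, or with equal $\omega_J$ and different $\hat Y$. A non-zero non-negative matrix is an outer product of non-negative vectors exactly when its $2\times2$ minors vanish. So a weight $c$ is balanced for the split if and only if its support is clean and

$$c(o_1)c(o_2)=c(o_3)c(o_4)\quad\text{for every square}. \tag{A.4}$$

Let $c$ be balanced for the split. By (A.4) its support is closed. If $c(o)>0$, then $\operatorname{cl}(o)$ lies in the support and so is clean, and $\log c$ is additive on it. Hence $o$ lies in a block, and $c$ is constant on that block. So $c$ is a linear combination of block indicators.

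Now let $B$ be a block with closure $F$. The additive functions on $F$ form the null space of an integer matrix. Take an integer basis $s_1,\dots,s_r$ with entries at most $H$ in absolute value, and put

$$s=\sum_{l=1}^r(2H+1)^ls_l. \tag{A.5}$$

Each difference $s_l(o)-s_l(o')$ is at most $2H$ in absolute value. So $s(o)=s(o')$ only if all these differences vanish, and $s$ has the required separating property.

For $x>0$ the weight $\mathbf 1_Fx^s$ satisfies (A.4). For a square inside $F$ this is additivity. For any other square both sides vanish, since $F$ is closed. As $F$ is clean, the weight is balanced, and Lemma 2 gives

$$A_y(\mathbf 1_Fx^s)=\sum_{o\in F}\psi_y(\mathbf 1_o)\,x^{s(o)}. \tag{A.6}$$

Suppose that $s$ takes $m$ values, and take $x=1,2,4,\dots,2^{m-1}$. The resulting weights are related to the indicators of the level sets of $s$ by a Vandermonde matrix with distinct nodes. Hence the indicator of each level set is a linear combination of weights balanced for the split.

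Consider an element of the level set $\{s=\sigma\}$. If its closure is $F$, then it lies in $B$ by the choice of $s$. Otherwise its closure is a proper subset of $F$ and is clean. The restriction of $s$ to that closure is additive, so $s=\sigma$ on the whole of its block. Therefore

$$\mathbf 1_{\{s=\sigma\}}=\mathbf 1_B+\sum_{B'\in\mathcal B}\mathbf 1_{B'}.$$

Induction on $|F|$ shows that $\mathbf 1_B$ is in the span of the weights balanced for the split. Applying $\psi_y$ and using (A.6) gives (5.1). □

**Proof of Theorem 1.** By Lemma 5, (5.2) is soluble exactly when $t$ lies in the span of the balanced weights. This span has dimension at most $N$, so in that case $t=\sum_j\kappa_jc_j$ for at most $N$ balanced weights. Lemma 2 and the linearity of $\psi_y$ give (4.1). Linearity also gives $\psi_y(t)=\sum_B\beta_B\psi_y(\mathbf 1_B)$, and the recursion (5.1) terminates because the closures shrink. This proves part 1. Part 2 follows from Lemmas 3 and 5. □

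**Lemma 6.** *In a CEG with levels, every balanced weight is balanced for a split in which each level lies wholly on one side.*

**Proof.** Write the weight as in (A.2). Let $I^*$ be the set of stages on which $\alpha$ or $\alpha'$ depends, and $J^*$ the set on which some $\gamma_y$ depends.

Suppose that $u\in I^*$ and $v\in J^*$ have the same level. Choose $\varphi\in\{\alpha,\alpha'\}$ and $i,i'$ differing only at $u$, with $\varphi(i)\ne\varphi(i')$. Choose $y$ and $j,j'$ differing only at $v$, with $\gamma_y(j)\ne\gamma_y(j')$. For $\Phi=\varphi\gamma_y$,

$$\Phi(i,j)-\Phi(i',j)-\Phi(i,j')+\Phi(i',j')=\big(\varphi(i)-\varphi(i')\big)\big(\gamma_y(j)-\gamma_y(j')\big)\ne0.$$

By (A.2), $\Phi$ is either $cY_y$, a function of the manipulated path, or $cWY_y$, a function of the idle path. A path visits at most one stage at the level of $u$ and $v$, and which one it visits is determined by lower levels. With all other coordinates fixed, $\Phi$ therefore depends on at most one of $\omega_u$ and $\omega_v$. So the left-hand side is zero, a contradiction.

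Let $I'$ be the union of the levels that meet $I^*$, and let $J'$ be its complement. Then $I^*\subseteq I'$ and $J^*\subseteq J'$. As at the end of the proof of Lemma 2, (A.2) shows that the weight is balanced for $(I',J')$. □

**Proof of Theorem 2.** By Theorem 1 and Lemmas 5 and 6, it is enough to solve (5.2) using the blocks of the $2^k$ splits which respect levels.

For each split, list the squares and conflicts by inspecting quadruples of histories and pairs of paths. Compute each closure by adding observations until the set is closed, and test whether it is clean. Exact Gaussian elimination gives an integer basis, of polynomial bit length, for the additive functions on each closure. This determines the blocks. Keep a maximal linearly independent family of the block indicators found so far, which has at most $N$ members. Finally test whether $t$ lies in its span.

The work for each split is polynomial in $n$. A stratified tree has at least $2^k$ leaves, so in that case the total is polynomial.

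To evaluate the effect, apply (5.1) in each of the at most $N$ splits used. Each split has at most $N$ blocks. Each coefficient in (A.6) is found by interpolation from at most $N$ values of $x$. The exponents (A.5) have polynomial bit length, so repeated squaring computes the required powers in polynomially many arithmetic operations. □

**Proof of Theorem 3.** By Lemmas 2 and 3, a partition is a Back Door partition exactly when all its parts have balanced indicators. A certificate for the first problem is thus a partition together with a split for each part. By (A.4), one checks that each part is closed and clean for its split. A certificate for the second problem is a list of at most $N$ splits whose blocks solve (5.2). So both problems are in NP.

For hardness we reduce from 3-SAT with three distinct variables in each clause, which is NP-complete [7]. Both reductions produce labelled models of polynomial size, and we use Lemma 4 throughout.

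*Part 1.* Replace the occurrences of each variable by distinct copies from a list $x_1,\dots,x_r$ with $r\ge3$, and add the clauses $\neg x_i\vee x_{i+1}$ cyclically. This preserves satisfiability. Every clause $g$ now has $|g|\in\{2,3\}$ literals, and two clauses share at most one variable.

There are three covariate levels with one stage each, so a history is a triple of colours. For each clause $g$, level $i\in\{1,2,3\}$ and $\varepsilon\in\{0,1\}$, we build a set $D_g^i(\varepsilon)$ of colours at level $i$. Each set starts with one new colour, which is *private* to $g$. Whenever literal $p$ of $g$ is the negation of literal $q$ of $g'$, we create one new colour at each level $i$ and add it to both $D_g^i(\delta_{ip})$ and $D_{g'}^i(\delta_{iq})$.

For $\varepsilon\in\{0,1\}^3$ let $Q_g(\varepsilon)=\prod_iD_g^i(\varepsilon_i)$. Write $e_p$ for the $p$th unit vector and $\bar e_p$ for its complement. The eight boxes of a clause are disjoint. Boxes of different clauses meet only in the single history created for a complementary pair of literals, which lies in $Q_g(e_p)\cap Q_{g'}(e_q)$.

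Take two treatment stages $0,1$ and two outcome stages $0,1$, and assign labels as follows.

| Histories | Label |
|---|---|
| $Q_g(000)$ | $(0,0)$ |
| $Q_g(111)$ | $(1,1)$ |
| $Q_g(e_p)$, for each literal position $p$ of $g$ | $(1,0)$ |
| $Q_g(\bar e_p)$, for each literal position $p$ of $g$ | $(0,1)$ |

These assignments are consistent where boxes meet. Every remaining history receives two new stages of its own. For each $g$, the set $o_g=Q_g(000)\cup Q_g(111)$ is one observation. All other histories are observed individually, so those with stages of their own are isolated. The CEG is stratified and has five levels.

For $p\le|g|$ put $S_{g,p}=o_g\cup Q_g(e_p)\cup Q_g(\bar e_p)$. This is the product of a set of colours at level $p$ with a set of pairs at the other two levels. On it, $a$ is determined by the first factor and $b$ by the second. So its indicator is balanced. The individually observed histories also have balanced indicators, and subtracting those in $S_{g,1}$ from $\mathbf 1_{S_{g,1}}$ leaves $\mathbf 1_{o_g}$. Hence a signed formula always exists.

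Suppose that the formula is satisfiable, and choose a true literal $p(g)$ in each clause. No two chosen literals are complementary, so the sets $S_{g,p(g)}$ are disjoint. Together with the remaining single histories they form a Back Door partition.

Conversely, take a Back Door partition and let $S$ be the part containing $o_g$. It contains no isolated history. Both $a$ and $b$ vary on $S$, so $S$ is a product across a division of the three covariate stages into two non-empty sets. One of these sets is a single level $p=p(g)$. Exchanging coordinates between $Q_g(000)$ and $Q_g(111)$ shows that $S$ contains $Q_g(e_p)$ and $Q_g(\bar e_p)$. These are not isolated, so $p\le|g|$ and $S\supseteq S_{g,p}$.

If $S$ also contained $o_{g'}$ with $g'\ne g$, it would contain a history whose $p$th colour is private to $g$ and whose other colours are private to $g'$. That history lies in no box, so it is isolated, which is impossible. The sets $S_{g,p(g)}$ therefore lie in different parts and are disjoint. So no two of the chosen literals are complementary, and the formula is satisfiable.

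*Part 2.* Take a 3-SAT instance with variables $x_1,\dots,x_m$. The first two levels have one stage each, and choose a *row* and a *column*.

- The rows are $0$, $1$, symbols $*_1,\dots,*_m$, the literals $\ell$, and the ordered pairs of literals $\ell\ell'$.
- The columns are $0$, $1$, the symbols $*_1,\dots,*_m$, and the literals.

There are binary stages $u_1,\dots,u_m$ at levels $3,\dots,m+2$. A path visits $u_i$ exactly when its row or its column is $*_i$. Treatment and outcome follow.

For each clause $\ell_1\vee\ell_2\vee\ell_3$, the history with row $\bar\ell_1\bar\ell_2$ and column $\bar\ell_3$ receives two stages of its own. For all other histories, $a$ indicates whether the row is $1$, and $b$ indicates whether the column is $1$. The following sets are observations, where a third entry gives the colour at $u_i$:

$$\begin{aligned}
o^*&=\{(0,0),(1,1)\}\cup\{(*_i,0,0),(0,*_i,0):1\le i\le m\},\\
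o_{x_i}&=\{(0,*_i,1),\ (x_i,0),\ (0,x_i)\},\\
o_{\bar x_i}&=\{(*_i,0,1),\ (\bar x_i,0),\ (0,\bar x_i)\},\\
o_{\ell\ell'}&=\{(\ell,\ell'),\ (\ell\ell',0)\}.
\end{aligned}$$

All other histories are observed individually, so the histories of the clauses are isolated. Every observation except $o^*$ has a constant label, and hence a balanced indicator. By Lemmas 2 and 3, a signed formula exists exactly when some balanced weight is positive at $o^*$.

Suppose that there is such a weight. Its support is a product across a division of the covariate stages, and contains no isolated history. The row and column stages lie on opposite sides, because changing $(0,0)$ to $(1,1)$ changes both $a$ and $b$. Declare $x_i$ true when $u_i$ is on the side of the row.

If $x_i$ is true, combine the row side of a draw having history $(0,0)$ and $\omega_{u_i}=1$ with the column side of a draw having history $(0,*_i,0)$. This puts $(0,*_i,1)$, and hence $o_{x_i}$, in the support. If $x_i$ is false, the symmetric argument puts $o_{\bar x_i}$ there.

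For any true literals $\ell,\ell',\ell''$, the support therefore contains $(\ell,0)$ and $(0,\ell')$, hence $(\ell,\ell')$, hence $(\ell\ell',0)$, and hence $(\ell\ell',\ell'')$. A false clause would thus put an isolated history in the support. So the assignment satisfies the formula.

Conversely, take a satisfying assignment. Put $u_i$ with the row stage if $x_i$ is true, and with the column stage otherwise. Let $S$ be the set of draws satisfying both of the following conditions.

- The row is $0$, $1$, a true literal, a pair of true literals, or some $*_i$. In the last case we require $\omega_{u_i}=0$ if $x_i$ is true.
- The column is $0$, $1$, a true literal, or some $*_i$. In the last case we require $\omega_{u_i}=0$ if $x_i$ is false.

The set $S$ is a product across this division, and membership is determined by the history. It contains $o^*$. It contains $o_\ell$ when $\ell$ is true and is disjoint from it otherwise. It contains $o_{\ell\ell'}$ when both literals are true and is disjoint from it otherwise. So $S$ is a union of observations.

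Since every clause is satisfied, $S$ contains no isolated history. On $S$, therefore, $a$ is determined by the row and $b$ by the column. Thus $\mathbf 1_S$ is a balanced weight which is positive at $o^*$. □

## References

[1] Y. Chen, A. Darwiche, On the granularity of causal effect identifiability, arXiv:2510.16703, 2025.

[2] R.A. Collazo, C. Görgen, J.Q. Smith, Chain Event Graphs, CRC Press, 2018.

[3] N. Dalvi, D. Suciu, The dichotomy of probabilistic inference for unions of conjunctive queries, Journal of the ACM 59 (6) (2012).

[4] P. Ding, L.W. Miratrix, To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias, Journal of Causal Inference 3 (2015) 41–57.

[5] D. Eisenbud, B. Sturmfels, Binomial ideals, Duke Mathematical Journal 84 (1996) 1–45.

[6] F. Freni, L. Henckel, S. Weichwald, Verifying formulas for interventional distributions, arXiv:2607.13883, 2026.

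[7] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.

[8] C. Görgen, J.Q. Smith, Equivalence classes of staged trees, Bernoulli 24 (2018) 2676–2692.

[9] F. Li, K.L. Morgan, A.M. Zaslavsky, Balancing covariates via propensity score weighting, Journal of the American Statistical Association 113 (2018) 390–400.

[10] E. Mokhtarian, F. Jamshidi, J. Etesami, N. Kiyavash, Causal effect identification with context-specific independence relations of control variables, in: Proceedings of the 25th International Conference on Artificial Intelligence and Statistics, 2022, pp. 11237–11246.

[11] J. Pearl, Causality: Models, Reasoning and Inference, 2nd edition, Cambridge University Press, 2009.

[12] E. Perković, J. Textor, M. Kalisch, M.H. Maathuis, Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs, Journal of Machine Learning Research 18 (2018).

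[13] P.R. Rosenbaum, D.B. Rubin, The central role of the propensity score in observational studies for causal effects, Biometrika 70 (1983) 41–55.

[14] I. Shpitser, T. VanderWeele, J.M. Robins, On the validity of covariate adjustment for estimating causal effects, in: Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence, 2010, pp. 527–536.

[15] J.Q. Smith, P.E. Anderson, Conditional independence and Chain Event Graphs, Artificial Intelligence 172 (2008) 42–68.

[16] P. Thwaites, Causal identifiability via Chain Event Graphs, Artificial Intelligence 195 (2013) 291–315.

[17] P. Thwaites, J.Q. Smith, E. Riccomagno, Causal analysis with Chain Event Graphs, Artificial Intelligence 174 (2010) 889–909.

[18] S. Tikka, A. Hyttinen, J. Karvanen, Identifying causal effects via context-specific independence relations, in: Advances in Neural Information Processing Systems 32, 2019.

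[19] B. van der Zander, M. Liśkiewicz, J. Textor, Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework, Artificial Intelligence 270 (2019) 1–40.

[20] X. Yu, J.Q. Smith, Causal chain event graphs for remedial maintenance, arXiv:2209.06704, 2022.
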